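# Bootstrapping neural networks whose optimal weights do not exist

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bootstrap theory for neural networks starts from an optimal weight vector. Such a vector need not exist, and it does not exist in the first numerical example of Franke and Neumann (1998). We study logistic networks with one hidden layer and unrestricted weights. Under a growth condition on the risk, which holds whenever the regression function is a limit of networks, we derive the limit law of the fitted function for every network that is not oversized. If this law is not Gaussian, no regular pilot estimator makes the residual or the wild bootstrap consistent, whereas a smaller resample works. This happens for every quadratic regression function with a stationary point, fitted by the smallest adequate network. In the example mentioned, the network behaves like a sextic polynomial regression with a sign constraint. Its least squares weights exist with probability tending to 1/2, and its input weights tend to zero at the rates $N^{-1/8}$ and $N^{-5/8}$.

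## 1 Introduction

A feedforward network of fixed size is a nonlinear regression model, and usually a misspecified one. White (1989) proved that its estimated weights are asymptotically normal around the weights of the best approximation to the regression function $m$. Franke and Neumann (1998) split the error into a part due to the noise and a part due to the inputs. They showed that two bootstrap procedures, both built on a nonparametric pilot estimate of $m$, reproduce these parts. These results require a compact set of weights with an optimal vector in its interior.

The first example of Franke and Neumann fits two logistic units to $m(x)=1-x_1^2+x_1/2$ on $[-1,1]^2$. With $u=x_1-1/4$ we have $m=17/16-u^2$, and the activation function $\psi$ satisfies
$$\frac{\psi(b+wu)+\psi(b-wu)-2\psi(b)}{w^2\psi''(b)}\longrightarrow u^2\qquad (w\to0,\ b\neq0).$$
So the approximation error has infimum zero. No weight vector attains it, since networks are analytic and bounded on the whole plane. We ask how least squares and the bootstrap behave in such a situation.

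That network classes are not closed, and that optimal weights may be missing, is well known (Lim et al., 2019, Petersen et al., 2021). In nonlinear regression the limit curves are called embedded models (Cheng et al., 1992). Limit laws for singular networks (Watanabe, 2009, Rynkiewicz, 2013) allow many optimal weight vectors, but assume that one exists and that the weights lie in a compact set. For unbounded weights, Fukumizu (2003) showed that superfluous units make the likelihood ratio diverge. The closest deterministic result is that of Bioli et al. (2026): weights stay bounded along any sequence converging to an irreducible network of the same width. We need a statement for limits which are not networks. We show that, for any continuous $m$ for which the network is not oversized, the *input* weights stay bounded, even if output weights and biases diverge. This makes the tangent cone methods of Chernoff (1954), Geyer (1994) and Drton (2009) applicable.

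Bootstrap failure at irregular points is also familiar (Dümbgen, 1993, Beran, 1997, Andrews, 2000, Fang and Santos, 2019). Those results concern resampling from a $\sqrt N$-consistent estimate. A nonparametric pilot converges more slowly, and in other irregular problems smoothing repairs the bootstrap (Sen et al., 2010). We show that here it cannot, whatever the rate of the pilot.

Section 2 gives the limit law, and Section 3 treats the bootstrap. Section 4 applies the results to polynomials and solves the example above. All proofs are in Section 5.

## 2 Least squares with unrestricted weights

We observe independent identically distributed pairs $(X_i,Y_i)$, $i=1,\dots,N$, with $Y_i=m(X_i)+\varepsilon_i$.

**(A1)** The law $P$ of $X_i$ has a continuous positive density $p_X$ on a compact convex set $K\subset\mathbb R^p$ with nonempty interior. Moreover, $\mathcal E\{\varepsilon_i|X_i\}=0$, and $\sigma^2(x)=\mathcal E\{\varepsilon_i^2|X_i=x\}$ is bounded away from $0$ and $\infty$.

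We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(P)$. An index $N$ marks empirical versions. Let $\psi(u)=(1+e^{-u})^{-1}-1/2$, and let $\mathcal F_H$ be the set of all functions
$$f(x)=v_0+\sum_{j=1}^H v_j\,\psi(b_j+w_j\cdot x).$$
We call the $w_j$ slopes. The closure of $\mathcal F_H$ in $L^2(P)$ is $\overline{\mathcal F}_H$, and a best approximation is a point of $\overline{\mathcal F}_H$ nearest to $m$. We assume that the network is not oversized:

**(A2)** $m$ is continuous and $m\notin\overline{\mathcal F}_{H-1}$.

Since infima need not be attained, a minimizer of an empirical criterion will mean any measurably chosen network within $N^{-2}$ of the infimum over $\mathcal F_H$. Let $\hat f_N$ minimize $\|Y-f\|_N^2$. Following Franke and Neumann, we also consider the best network for the given inputs, a minimizer $f_N$ of $\|m-f\|_N^2$.

**Theorem 1:** *Suppose (A1) and (A2). Then best approximations exist and are analytic. There is an $R<\infty$ such that, with probability tending to 1, all minimizers $\hat f_N$ and $f_N$ have slopes $|w_j|\le R$. Their uniform distance from the set of best approximations tends to 0 in probability.*

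We replace the usual condition on the Hessian by one which does not mention weights.

**(A3)** There are $f_0\in\overline{\mathcal F}_H$ and $c>0$ with $\|m-f\|^2-\|m-f_0\|^2\ge c\|f-f_0\|^2$ for all $f\in\mathcal F_H$.

Let $T$ be the cone of all $L^2$-limits $h$ of $(f-f_0)/t$, where $f\in\mathcal F_H$ and $t\downarrow0$. Put
$$q(h)=\liminf_{t\downarrow0,\ (f-f_0)/t\to h}t^{-2}\big(\|m-f\|^2-\|m-f_0\|^2\big),$$
and $q=\infty$ outside $T$. Let $W$ be an $L^2$-Sobolev space on $K$ of integer order larger than $p/2$. Let $Z_1,Z_2$ be independent centered Gaussian elements of its dual $W'$ with
$$\operatorname{Var}Z_1(h)=\mathcal E\,\sigma^2(X)h^2(X),\qquad \operatorname{Var}Z_2(h)=\operatorname{Var}\{(m-f_0)(X)h(X)\},$$
and put $Z=Z_1+Z_2$.

**Theorem 2:** *Suppose (A1)–(A3). For $z=Z$ and for $z=Z_2$, the function $q-2z$ almost surely has a unique minimizer $\Lambda(z)\in T$, and in $C(K)^2$*
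$$\sqrt N\begin{pmatrix}\hat f_N-f_N\\ f_N-f_0\end{pmatrix}\xrightarrow[d]{}\begin{pmatrix}\Lambda(Z)-\Lambda(Z_2)\\ \Lambda(Z_2)\end{pmatrix}.$$
*In particular, $\sqrt N(\hat f_N-f_0)\to\Lambda(Z)$. If $m\in\overline{\mathcal F}_H$, then (A3) holds automatically with $f_0=m$, and $\Lambda(Z)$ is Gaussian if and only if $T$ is a linear space.*

**Remark.** If $f_0$ is an irreducible network, then $\mathcal F_H$ is a manifold near $f_0$ (Bioli et al., 2026). In that case $q$ is half the Hessian form and $\Lambda$ is linear. We recover the two independent normal components of Franke and Neumann, without a bound on the weights.

## 3 The bootstrap procedures

We start from a pilot estimator $\hat m_N$ with residuals $\hat\varepsilon_i=Y_i-\hat m_N(X_i)$.

**(A4)** $\sup_K|\hat m_N-m|\to0$ in probability.

A bootstrap sample consists of $N^*$ independent pairs $(X^*,\hat m_N(X^*)+\varepsilon^*)$. The wild bootstrap draws an index $i$ uniformly and sets $X^*=X_i$, $\varepsilon^*=\eta\hat\varepsilon_i$, where $\eta$ is an independent multiplier with a fixed law of mean 0 and variance 1. The residual bootstrap draws $X^*$ from the inputs and, independently, $\varepsilon^*$ from the centered residuals. We consider it only when $\varepsilon_i$ is independent of $X_i$. Franke and Neumann take $N^*=N$.

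Let $\hat f^*$ be the least squares network for the bootstrap sample, and let $f_0^*$ minimize $\|\hat m_N-f\|_N^2$. We call the bootstrap consistent if the conditional law of $\sqrt{N^*}(\hat f^*-f_0^*)$ in $C(K)$ converges weakly, in probability, to the law of $\Lambda(Z)$.

For a polynomial $g$, let $\hat m_N^g$ be the pilot computed from the shifted outputs $Y_i+g(X_i)/\sqrt N$. We call the pilot *regular* if, for every $g$,
$$\sup_K\big|\sqrt N(\hat m_N^g-\hat m_N)-g\big|\to0\quad\text{in probability}.$$
A linear smoother is regular as soon as it recovers noiseless polynomials uniformly in the limit. This covers kernel estimators with the usual deterministic bandwidths, whether they undersmooth or oversmooth.

**(A5)** The pilot is regular. The variable $\varepsilon_i/\sigma(X_i)$ is independent of $X_i$ and has finite Fisher information for location.

**Theorem 3:** *Suppose (A1)–(A4), and consider either bootstrap.*

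*(a) If $N^*=N$, (A5) holds and $\Lambda(Z)$ is not Gaussian, then the bootstrap is not consistent.*

*(b) If $N^*\to\infty$, $N^*/N\to0$ and $N^*\|\hat m_N-m\|_N^2\to0$ in probability, then the bootstrap is consistent.*

Part (b) is the remedy of Bickel et al. (1997) in the present setting. If $m\in\overline{\mathcal F}_H$, it applies to the pilot $\hat f_N$ and any $N^*\to\infty$ with $N^*=o(N)$.

## 4 Polynomial regression functions

Every polynomial belongs to some $\overline{\mathcal F}_H$ (see Pinkus, 1999). For a nonconstant polynomial and the smallest such $H$, assumptions (A2) and (A3) hold.

**Theorem 4:** *Suppose (A1). Let $m$ be a nonconstant polynomial, and let $H$ be minimal with $m\in\overline{\mathcal F}_H$.*

*(a) All slopes of $\hat f_N$ tend to 0 in probability, and $T$ consists of polynomials of degree less than $4^H$.*

*(b) Let $m$ be a quadratic with a stationary point and a Hessian of rank $r\ge1$. Then $H=r+1$. If $r\ge2$, then $T$ is not convex. If $r=1$, and $m=c\pm u^2/2$ in affine coordinates $(u,z)\in\mathbb R\times\mathbb R^{p-1}$, then*
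$$T=\Big\{\sum_{k=0}^6c_ku^k+\lambda\cdot z+u\,\kappa\cdot z\ :\ \pm c_6\le0\Big\}.$$
*Hence, for every $r$, the limit is not Gaussian, and under (A4) and (A5) both bootstraps with $N^*=N$ are inconsistent.*

We return to the example of the introduction and write $w_j=(w_{1j},w_{2j})$.

**Theorem 5:** *Let $m(x)=1-x_1^2+x_1/2$, $H=2$, $\sigma^2(x)\equiv\sigma^2>0$, and let $X_i$ be uniform on $[-1,1]^2$. Let $\xi_1\sim\mathcal N(0,13(231/16)^2\sigma^2)$ and $\xi_2\sim\mathcal N(0,9\sigma^2)$ be independent.*

*(a) $\sqrt N(\hat f_N-m)$ has the same limit as for linear regression on $1,x_1,\dots,x_1^6,x_2,x_1x_2$ with a nonnegative coefficient of $x_1^6$. The limit law of $N\|\hat f_N-m\|^2/\sigma^2$ is the equal mixture of $\chi_8^2$ and $\chi_9^2$.*

*(b) The probability that some weight vector attains $\inf_{f\in\mathcal F_2}\|Y-f\|_N^2$ tends to $1/2$.*

*(c) For $j=1,2$,*
$$\big(N^{1/8}|\hat w_{1j}|,\ N^{5/8}|\hat w_{2j}|\big)\xrightarrow[d]{}\big(240\max(\xi_1,0)\big)^{1/4}\,\big(1,\ |\xi_2|/2\big).$$
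*Choose signs so that $\hat v_j>0$. Conditionally on the event in (b), we have in probability*
$$\hat w_{11}/\hat w_{12}\to-1,\qquad \hat v_j\hat w_{1j}^2\to6\sqrt6,\qquad \hat b_j\to\log(5+2\sqrt6).$$

**Remark.** The weight displayed by Franke and Neumann is $\hat w_{21}$. Without a bound on the weights it converges faster than $N^{-1/2}$, and its limit law has an atom of mass $1/2$ at zero. For their values $N=100$ and $\sigma=0.1$, setting $\xi_1$ equal to its standard deviation gives $|\hat w_{1j}|\approx3.3$. The collapse of the slopes therefore need not be visible in a simulation of that size.

**Remark.** We do not treat oversized networks, nor limit laws when (A3) fails. Theorem 3(a) concerns the law of the whole fitted function, and particular functionals may still be estimated correctly.

## 5 Proofs

We assume that $0$ is an interior point of $K$, and we pass to subsequences without changing notation. Let $\mathcal A_{L,R}$ be the $L^2$-closure of the networks with $L$ units and slopes $|w_j|\le R$.

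**Lemma 1:** *Every $f\in\mathcal A_{L,R}$ extends holomorphically to $\{z\in\mathbb C^p:|\operatorname{Im}z|<1/R\}$. On bounded parts of this set, $\sup|f|\le C|Jf|\le C'\|f\|$, where $Jf$ collects the derivatives at 0 of order less than $2^L$. A limit of networks with $L$ units whose slopes tend to 0 is a polynomial of degree less than $2^L$.*

**Proof:** Let $f$ be a network, $a_j=\psi(b_j)+1/2$, and $Q(z)=\prod_j(1-a_j+a_je^{w_j\cdot z})$. Then $E=fQ$ is a linear combination of $2^L$ exponentials with bounded exponents. For bounded $z$, the function $s\mapsto E(sz)$ solves a monic linear differential equation of order $2^L$ with bounded coefficients and initial values $O(|Jf|)$. So $|E(z)|\le C|Jf|$. Since $|Q|$ is bounded below on the sets considered, the first inequality follows.

If $|Jf_n|=1$ and $\|f_n\|\to0$, Montel's theorem gives a holomorphic limit which vanishes on $K$ and has $|Jf|=1$. This is impossible, which proves the second inequality. Both pass to the closure.

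If the slopes tend to 0, then $Q\to1$ and the differential equation tends to $(d/ds)^{2^L}E=0$. This gives the last assertion. ■

Thus bounded subsets of $\mathcal A_{L,R}$ are relatively compact. Applied to differences, the lemma shows that the distances in $L^2$, in $C(K)$, in $W$, and between Taylor polynomials of a fixed high order are equivalent on $\mathcal A_{L,R}$. Convergence in any of them implies locally uniform convergence on $\mathbb R^p$ of all derivatives.

The next lemma says that cancellation among steep units produces nothing but steps, however large the output weights are.

**Lemma 2:** *Let $s_n\in\mathcal F_L$ have all slopes tending to infinity in norm, and let $s_n(X)$ be bounded in probability. Then a subsequence converges in $P$-measure to $c_0+\sum_jc_j\operatorname{sign}\ell_j$, with at most $L$ affine functions $\ell_j$ which define distinct hyperplanes meeting the interior of $K$.*

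**Proof:** (i) Let $E$ be a linear combination of $k$ exponentials $e^{\lambda_ju}$ with distinct real $\lambda_j$. We first prove a bound which, like those of Borwein and Erdélyi (1996), does not depend on the exponents. For $a\in[-3,-2]$, $b\in[2,3]$ and $|\operatorname{Re}z|\le1$,
$$|E(z)|\le C_k(1+|z|)^k\max_{l<k}\big(|E^{(l)}(a)|+|E^{(l)}(b)|\big).\tag{1}$$
Let $\Pi$ be the polynomial of degree less than $k$ which interpolates $\phi(\lambda)=e^{\lambda z}/(e^{\lambda a}+e^{\lambda b})$ at the $\lambda_j$. With $D=d/du$,
$$E(z)=(\Pi(D)E)(a)+(\Pi(D)E)(b).$$
On the strip $|\operatorname{Im}\lambda|\le\theta=1/(6+6|z|)$, the function $\phi$ is holomorphic and $|\phi(\lambda)|\le2e^{-|\operatorname{Re}\lambda|}$. On the boundary of the strip, $(1+|\lambda_j|)/|\lambda-\lambda_j|\le1+(1+|\lambda|)/\theta$. Cauchy's formula for divided differences therefore gives
$$|\phi[\lambda_1,\dots,\lambda_l]|\prod_{j\le l}(1+|\lambda_j|)\le C_k\theta^{-k},\qquad l\le k.$$
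By Newton's formula the coefficients of $\Pi$ are $O(\theta^{-k})$, and (1) follows.

(ii) Let $s$ be a network with one input, and let $\Omega\ge1$. Suppose that $|w_j|\ge\Omega$ and $|b_j+w_ju|\ge\Omega$ on $[-3,3]$ for all $j$. Suppose also that $|s|\le M$ on $[-3,3]$ outside a set of length $1/4$. We claim that
$$|s(0)-\bar s|\le C_LM/\Omega,\qquad \bar s=v_0+\tfrac12\sum_j v_j\operatorname{sign}b_j.\tag{2}$$
Put $Q(z)=\prod_j\big(1+\exp\{-(\operatorname{sign}b_j)(b_j+w_jz)\}\big)$. On $|\operatorname{Re}z|\le3$ we have $2^{-L}\le|Q|\le2^L$, and $E=sQ$ is as in (i) with $k\le2^L$.

Each $E^{(l)}$ has at most $k$ intervals of monotonicity. So, for any $M'$, the set where $|E^{(l)}|\le M'$ and $|E^{(l+1)}|>8k^2M'$ has length at most $1/(4k)$. Hence there are $a$ and $b$ for which the maximum in (1) is at most $C_LM$. By (1) and Cauchy's estimate, $|s'(\mathrm iy)|\le C_LM(1+|y|)^k$ for real $y$.

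Expanding each unit in a geometric series, we see that $s(\mathrm iy)-\bar s$ is an absolutely convergent combination of terms $e^{\mathrm i\omega y}$ with $|\omega|\ge\Omega$. Take a Schwartz function $\chi$ with integral 1 whose Fourier transform vanishes outside $(-1,1)$. Then
$$\bar s-s(0)=\int\big(s(\mathrm iy/\Omega)-s(0)\big)\chi(y)\,dy,$$
which gives (2).

(iii) We may assume $w_j/|w_j|\to\theta_j$ and $b_j/|w_j|\to\beta_j\in[-\infty,\infty]$. With the output weights of $s_n$, put
$$\bar s_n(x)=v_0+\tfrac12\sum_jv_j\operatorname{sign}(\beta_j+\theta_j\cdot x).$$
Let $K'$ be a compact subset of the interior of $K$ avoiding the limiting hyperplanes. Choose a small vector $e$, with all $\theta_j\cdot e\ne0$, such that $K'+[-3,3]e$ has the same properties.

By Fubini's theorem, (2) applies to $u\mapsto s_n(x+ue)$, with some $\Omega_n\to\infty$, for all $x\in K'$ outside a set of volume at most $24\operatorname{vol}\{x\in K:|s_n|>M\}$. Thus $s_n-\bar s_n\to0$ in measure. The $\bar s_n$ are therefore bounded in a fixed finite-dimensional space of step functions, and a subsequence converges. ■

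Let $\delta=\inf_{f\in\mathcal F_H}\|m-f\|$, and let $[f]_M$ be $f$ truncated to $[-M,M]$. For $M>\sup|m|$, the error $\|m-[f]_M\|$ is nondecreasing in $M$.

**Lemma 3:** *Suppose (A1) and (A2). Let $f_n\in\mathcal F_H$ satisfy $\limsup_n\|m-[f_n]_M\|\le\delta$ for all $M>\sup|m|$. Then the slopes of $f_n$ are bounded, and a subsequence converges uniformly to a best approximation.*

**Proof:** By Chebyshev's inequality, $f_n(X)$ is bounded in probability. Along a subsequence write $f_n=g_n+s_n$. Here $g_n$ contains the units with bounded slopes and is normalized by $g_n(0)=0$, while $s_n$ contains a constant and $L$ units with diverging slopes.

If $\|g_n\|\to\infty$, Lemma 1 gives $g_n/\|g_n\|\to g$ with $g$ analytic, $g(0)=0$ and $\|g\|=1$. Then $s_n/\|g_n\|\to-g$ in measure, contrary to Lemma 2. So $g_n$ is bounded. By the two lemmas, $f_n$ converges in measure to
$$f=g+c_0+\sum_jc_j\operatorname{sign}\ell_j,\qquad g\in\overline{\mathcal F}_{H-L}\text{ analytic}.$$
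This $f$ is bounded, belongs to $\overline{\mathcal F}_H$, and satisfies $\|m-f\|\le\delta$. It is a best approximation.

Next we exclude jumps, as Dereich and Kassing (2023) do for ReLU networks. Suppose $c_1\neq0$, normalize $|\nabla\ell_1|=1$, and put $\varphi=m-f+c_1\operatorname{sign}\ell_1$. Replacing $\operatorname{sign}\ell_1$ by $\tanh(\ell_1/t)=2\psi(2\ell_1/t)$ keeps us in $\overline{\mathcal F}_H$ and changes the squared error by
$$-\int\Big\{\frac{c_1^2}{\cosh^2(\ell_1/t)}+2c_1\varphi\big(\tanh(\ell_1/t)-\operatorname{sign}\ell_1\big)\Big\}dP=-2c_1^2\,t\int_{\ell_1=0}p_X+o(t).$$
We used that $\tanh-\operatorname{sign}$ is odd and integrable, and that $\varphi p_X1_K$ is bounded and is continuous at almost every point of the hyperplane. The change is negative for small $t$, a contradiction.

Hence $f\in\overline{\mathcal F}_{H-L}$. If $L\ge1$, then $m-f$ is orthogonal to every unit. The units span a dense subspace (Hornik et al., 1989), so $m=f$, contrary to (A2). Thus $L=0$ along every subsequence, and the convergence is uniform by Lemma 1. ■

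**Proof of Theorem 1:** Lemmas 1 and 3 give existence and analyticity. Arguing by contradiction from Lemma 3, we obtain an $R$ with the following property. For every $\eta>0$ there are $M$ and $\eta'>0$ such that each network with $\|m-[f]_M\|\le\delta+\eta'$ has slopes at most $R$ and is uniformly within $\eta$ of a best approximation. We may increase $M$ without changing $\eta'$.

The class $\mathcal F_H$ is a VC subgraph class (Macintyre and Sontag, 1993). The maximal inequality for such classes (van der Vaart and Wellner, 1996, Theorem 2.14.1) gives, uniformly in $f\in\mathcal F_H$,
$$\|Y-[f]_M\|_N^2=\mathcal E\varepsilon^2+\|m-[f]_M\|^2+o_P(1).$$
Since truncation is a contraction, every minimizer satisfies
$$\|Y-[\hat f_N]_M\|_N\le\|Y-\hat f_N\|_N+\|Y-[Y]_M\|_N\le(\mathcal E\varepsilon^2+\delta^2)^{1/2}+\{\mathcal E(Y-[Y]_M)^2\}^{1/2}+o_P(1).$$
Taking $M$ large proves the assertion for $\hat f_N$. For $f_N$, put $\varepsilon=0$. ■

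Under (A4), the same proof applies to $f_0^*$ and, if $N^*\to\infty$, to $\hat f^*$. Indeed, the maximal inequality is distribution free, $\hat m_N=m+o_P(1)$ uniformly, and $\mathcal E^*\{\varepsilon^*|X^*\}=0$. Moreover, the law of $(X^*,\varepsilon^*)$ converges in probability, weakly and with second moments, to that of $(X,\eta\varepsilon)$ or $(X,\varepsilon)$, respectively.

From now on $\mathcal A=\mathcal A_{H,R}$ and $\mathcal S=\mathcal A_{2H,R}$. All rescaled differences of elements of $\mathcal A$ lie in the cone $\mathcal S$. As $W$ is a Banach algebra, $\|h\|_W\le C\|h\|$ and $\|h^2\|_W\le C\|h\|^2$ on $\mathcal S$.

**Proof of Theorem 2:** (i) For $h\in\mathcal S$, put $q_t(h)=t^{-2}(\|m-f_0-th\|^2-\|m-f_0\|^2)$ if $f_0+th\in\mathcal A$, and $q_t(h)=\infty$ otherwise. We show that $q_t$ epi-converges to $q$ as $t\downarrow0$. This means that $h_t\to h$ implies $\liminf q_t(h_t)\ge q(h)$, and that every $h$ admits $h_t\to h$ with $q_t(h_t)\to q(h)$. Networks close to $f_0$ belong to $\mathcal A$, so the first property is the definition of $q$.

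For the second we use globally subanalytic sets (van den Dries and Miller, 1996). This class contains the semialgebraic sets and the graphs of analytic functions restricted to compact boxes. It is stable under Boolean operations, projections and closure. A function of one variable with such a graph has one-sided limits, such maps do not increase dimension, and $\dim(\overline A\setminus A)<\dim A$.

With $a=\psi(b)+1/2$,
$$\psi(b+w\cdot x)=\psi(b)+a(1-a)\,\frac{e^{w\cdot x}-1}{1-a+ae^{w\cdot x}}.$$
The fraction is analytic on a neighbourhood of $K\times[-R,R]^p\times[0,1]$. Absorb the factors $a_j(1-a_j)$ and the constants into the output weights. Then $\|m-f\|^2$ and any Taylor polynomial $Jf$ are polynomials in the output weights, with coefficients analytic in the $(w_j,a_j)$ on a compact box. Take $J$ of order so high that it embeds $\mathcal S$. It follows that $\{(t,Jh,y):t>0,\ q_t(h)\le y\}$ is globally subanalytic.

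If $q(h)<\infty$, the distance of $(Jh,q(h))$ from the section of this set at $t$ has lower limit 0, and hence limit 0. This is the second property. Since $\{0\}\times JT$ lies in the frontier of $\{(t,Jh):t>0,\ f_0+th\in\mathcal A\}$, we also obtain
$$\dim JT\le H(p+2)+1.\tag{3}$$

(ii) The function $q$ is lower semicontinuous, with $q(0)=0$ and $q(h)\ge c\|h\|^2$. So $q-2z$ has minimizers, and they have norm $O(\|z\|_{W'})$.

We prove uniqueness, along the lines of Kim and Pollard (1990), for any lower semicontinuous $\tilde q:\mathcal S\to[0,\infty]$ with $\tilde q(0)=0$. For a monomial $g$, write $Z=Z^\perp+\gamma\operatorname{Cov}(Z(g),Z(\cdot))$ with $\gamma$ normal and independent of $Z^\perp$. The function $\gamma\mapsto\sup_h\{2Z(h)-\tilde q(h)\}$ is convex, and each maximizer $h$ yields the subgradient $2\operatorname{Cov}(Z(g),Z(h))$. There is at most one subgradient for all but countably many $\gamma$. Since polynomials are dense in $W$, almost surely the difference $h$ of any two maximizers has $\operatorname{Var}Z(h)=0$. So $h=0$.

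For $Z_2$, the same argument shows that $(m-f_0)h$ is constant. The continuous function $m-f_0$ has mean zero and so vanishes somewhere. Hence the constant is 0, and $h=0$ by analyticity unless $m=f_0$. In that case $Z_2=0$ and the only minimizer is 0.

(iii) Put $t=N^{-1/2}$ and $Z_N(h)=\sqrt N(\langle Y-f_0,h\rangle_N-\langle m-f_0,h\rangle)$. For $f=f_0+th\in\mathcal A$,
$$N(\|Y-f\|_N^2-\|Y-f_0\|_N^2)=q_t(h)-2Z_N(h)+(P_N-P)h^2.\tag{4}$$
Let $Z_{2N}$ be defined like $Z_N$ with $m$ in place of $Y$. The central limit theorem in the Hilbert space $W'$ gives $(Z_N,Z_{2N})\to(Z,Z_2)$, and it shows that the last term of (4) is $O_P(N^{-1/2})\|h\|^2$.

Comparison with $h=0$, together with (A3), shows that $\sqrt N(\hat f_N-f_0)$ and $\sqrt N(f_N-f_0)$ are bounded in probability. So they are tight by Lemma 1. Take a joint limit with $(Z_N,Z_{2N})$ in an almost surely convergent representation. By (i), its components minimize $q-2Z$ and $q-2Z_2$. By (ii), they are $\Lambda(Z)$ and $\Lambda(Z_2)$.

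(iv) If $m=f_0$, then $q(h)=\|h\|^2$ on $T$. If $T$ is linear, so is $\Lambda$. Conversely, each $h\in T$ is the only minimizer for $z=\langle h,\cdot\rangle$, and by compactness the minimizers for nearby $z$ are close to $h$. As $Z$ has full support in $W'$, the support of $\Lambda(Z)$ is $T$. A Gaussian law has affine support, and $0\in T$. ■

**Proof of Theorem 3:** Define $Z_N^*(h)$ as $\sqrt{N^*}$ times the centered bootstrap average of $(Y^*-f_0^*(X^*))h(X^*)$. The law of its $W'$-valued summands converges in the Mallows metric $d_2$, by the remark after the proof of Theorem 1. In a Hilbert space, $d_2^2$ is subadditive over independent centered summands (Bickel and Freedman, 1981, Section 8). Hence $Z_N^*\to Z$ conditionally in law, in probability.

(b) Put $t=(N^*)^{-1/2}$ and $f=f_0+th\in\mathcal A$. The assumptions give
$$N^*(\|\hat m_N-f\|_N^2-\|\hat m_N-f_0\|_N^2)=q_t(h)+o_P(1)(\|h\|+\|h\|^2).$$
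So $(f_0^*-f_0)/t\to0$ by (A3). The bootstrap criterion has the same expansion with the additional term $-2Z_N^*(h)$. Step (iii) of the previous proof now applies.

(a) Suppose that the bootstrap is consistent, and fix a polynomial $g$. By (A5), the law of the shifted data is contiguous to that of the original data. So the bootstrap law computed from the shifted data has the same limit. This use of contiguity goes back to Beran (1997).

Pass to a subsequence along which all statements in probability hold almost surely, and fix the data. Generate the two bootstrap samples from the same indices and multipliers. Objects belonging to the shifted data carry the superscript $g$.

(i) For $f=f_0^*+h/\sqrt N\in\mathcal A$, put
$$q_N^*(h)=N(\|\hat m_N-f\|_N^2-\|\hat m_N-f_0^*\|_N^2)\ge-1/N,$$
and put $q_N^*=\infty$ elsewhere on $\mathcal S$. As in (4), $\hat h=\sqrt N(\hat f^*-f_0^*)$ minimizes, up to $1/N$,
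$$C_N(h)=q_N^*(h)-2Z_N^*(h)+O_P(N^{-1/2})\|h\|^2.$$
Every sequence of functions on a separable metric space has an epi-convergent subsequence (Dal Maso, 1993, Theorem 8.5). So we may assume that $q_N^*$ epi-converges to some $\tilde q\ge0$ with $\tilde q(0)=0$.

By consistency, $\hat h$ is tight. In any joint limit $(Z,\tilde\xi)$ of $(Z_N^*,\hat h)$, the variable $\tilde\xi$ minimizes $\tilde q-2Z$ and has the law of $\xi=\Lambda(Z)$. We claim that $\tilde\xi=\xi$. This is a version of the uniqueness of monotone transport maps (McCann, 1995).

The variables $\tilde q(\tilde\xi)\le2Z(\tilde\xi)$ and $q(\xi)\le2Z(\xi)$ are integrable. Take expectations in $\tilde q(\tilde\xi)-2Z(\tilde\xi)\le\tilde q(\xi)-2Z(\xi)$. Equality of the laws gives $\mathcal EZ(\tilde\xi)\ge\mathcal EZ(\xi)$, and therefore
$$\mathcal E\{q(\tilde\xi)-2Z(\tilde\xi)\}\le\mathcal E\{q(\xi)-2Z(\xi)\}.$$
So $\tilde\xi$ minimizes $q-2Z$ almost surely, which proves the claim. By step (ii) of the previous proof,
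$$\Lambda(Z)\text{ is almost surely the only minimizer of }\tilde q-2Z.\tag{5}$$
The same argument applies to the shifted data. Put $a_N=\sqrt N(f_0^{*g}-f_0^*)$ and $\hat h^g=\sqrt N(\hat f^{*g}-f_0^*)$. Since $Z_N^{*g}-Z_N^*\to0$ in mean square,
$$(Z_N^*,\ \hat h^g-a_N)\xrightarrow[d]{}(Z,\Lambda(Z)).\tag{6}$$

(ii) We show that $a_N$ is bounded. Regularity and the minimizing property of $f_0^{*g}$ give $q_N^*(a_N)\le C\|a_N\|+1/N$. Also $\|a_N\|=o(\sqrt N)$, since $f_0^*$ and $f_0^{*g}$ both tend to $f_0$. If $\|a_N\|\to\infty$, we may assume $a_N/\|a_N\|\to h\ne0$. Then
$$C_N(a_N)/\|a_N\|\le C-2Z_N^*(h)+o_P(1),$$
which is below $-1$ with probability bounded away from 0. But $C_N(a_N)+1/N\ge C_N(\hat h)\ge-O_P(1)$, because $\hat h$ is tight. This contradiction allows us to assume $a_N\to a(g)$.

(iii) By regularity, the shifted bootstrap outputs are $Y^*+(g(X^*)+o(1))/\sqrt N$, where $o(1)$ is meant in mean square. So $\hat h^g$ minimizes $C_N(h)-2\langle g,h\rangle+o_P(1)\|h\|$, up to $1/N$. By (6), $\Lambda(Z)+a(g)$ minimizes $\tilde q-2(Z+\langle g,\cdot\rangle)$.

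Since $\operatorname{Var}Z(h)\asymp\|h\|^2$, the Cameron–Martin space of $Z$ is $\{\langle g,\cdot\rangle:g\in L^2\}$, and polynomials $g$ are dense in it. The shifted law is thus equivalent to that of $Z$, and (5) yields
$$\Lambda(Z+\langle g,\cdot\rangle)=\Lambda(Z)+a(g)\quad\text{almost surely}.\tag{7}$$

(iv) Identity (7) determines $a(g)$ for every polynomial $g$ and shows that $a$ is additive. Let $U(Z)$ be a continuous linear functional of $\Lambda(Z)$. It is square integrable. If $U_k$ are the symmetric kernels of its Wiener chaos expansion, the Cameron–Martin formula gives
$$\mathcal E\,U(Z+s\langle g,\cdot\rangle)=\sum_{k\ge0}s^kU_k(g,\dots,g),\qquad s\in\mathbb R.$$
This function is continuous and, apart from a constant, additive in $s$. So it is affine. By polarization and density, $U_k=0$ for $k\ge2$. Hence $\Lambda(Z)$ is Gaussian, contrary to the assumption. ■

**Proof of Theorem 4:** (a) Let $f_n\in\mathcal F_H$ converge to $m$. By Lemma 3 we may assume that the slopes converge. Write $f_n=g_n+s_n$, where $s_n$ contains the units with nonzero limiting slope and $s_n(0)=0$.

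If $\|s_n\|$ stays away from 0, Lemma 1 shows that $s_n/\|s_n\|=(f_n-g_n)/\|s_n\|$ converges locally uniformly on $\mathbb R^p$ to a polynomial of some degree $k\ge1$. For $\lambda_n\to\infty$ slowly enough, $\lambda_n^{-k}s_n(\lambda_nx)/\|s_n\|$ converges on $K$ to the leading form of that polynomial. This contradicts Lemma 2. So $s_n\to0$, and by the minimality of $H$ it contains no unit.

Thus all slopes tend to 0 along every sequence converging to $m$. By Theorem 1, this applies to $\hat f_N$. Every element of $T$ is then a limit of networks with $2H$ units and vanishing slopes, and Lemma 1 bounds its degree.

(b) (i) We first reparametrize a unit. For $w>0$, the function $G(u)=(\psi(b+wu)-\psi(b))/(w\psi'(b))$ solves
$$G'=1+\alpha G+\tfrac12(\beta-\alpha^2)G^2,\quad G(0)=0,\qquad\text{where }\ \alpha=-2w\psi(b),\quad w^2=3\alpha^2-2\beta.\tag{8}$$
This follows from $\psi'=1/4-\psi^2$. The map $(w,b)\mapsto(\alpha,\beta)$ is a diffeomorphism onto $\{\beta<\alpha^2\}$. For bounded $u$, the solution $G(u;\alpha,\beta)$ is analytic on a full neighbourhood of $(\alpha,\beta)=0$. The differential equation gives
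$$\begin{aligned}G={}&u+\alpha\frac{u^2}{2}+\beta\frac{u^3}{3!}+(4\alpha\beta-3\alpha^3)\frac{u^4}{4!}+(4\beta^2+3\alpha^2\beta-6\alpha^4)\frac{u^5}{5!}\\&+(34\alpha\beta^2-42\alpha^3\beta+9\alpha^5)\frac{u^6}{6!}+\cdots.\end{aligned}\tag{9}$$
If $\alpha$ has degree 1 and $\beta$ has degree 2, the coefficient of $u^k$ is homogeneous of degree $k-1$.

(ii) In affine coordinates $(y,z)$ with $y\in\mathbb R^r$, write $m=c+\sum_{l=1}^r\pm\ell_l(y)^2$ with independent linear forms $\ell_l$. For $\beta=O(\alpha^2)$,
$$\frac2\alpha\big(G(\ell;\alpha,\beta)-\ell\big)=\ell^2+\frac{\beta}{3\alpha}\ell^3+\frac{4\beta-3\alpha^2}{12}\ell^4+O(|\alpha|^3).\tag{10}$$
Every affine function belongs to $\overline{\mathcal F}_1$. Using one unit per square and one for all the linear terms, we get $m\in\overline{\mathcal F}_{r+1}$.

Conversely, a network in $\mathcal F_H$ close to $m$ has, when restricted to $z=0$, a stationary point with a nonsingular Hessian. So the restricted slopes of its units with $v_j\neq0$ span $\mathbb R^r$. Since the gradient vanishes and $\psi'>0$, they are also linearly dependent. Hence $H=r+1$.

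(iii) Let $r\ge2$. By (ii), $T$ contains all polynomials in $y$ of degree at most 2. Taking $\beta=\alpha^2/2$ and $\beta=0$ in (10), we see that it contains nonzero multiples of $\ell_1^3$ and $\ell_1^4$. Up to a factor, $\ell_1$ can be any linear form outside a quadric. So the restrictions of the elements of $T$ to $z=0$ span all polynomials of degree at most 4.

These restrictions lie in the corresponding cone for $r$ inputs. If $T$ were convex, (3) would give $\binom{r+4}4\le(r+1)(r+2)+1$. This is false for $r\ge2$.

(iv) Let $r=1$ and, without loss of generality, $m=u^2/2$. Let $f\in\mathcal F_2$ tend to $m$. Then $f(\cdot,0)$ has a stationary point $u_0\to0$, with value $c\to0$ and second derivative $d\to1$. Both units depend on $u$, since a single unit is monotone.

Up to constants, the units are multiples of $G(u-u_0+\kappa_\pm\cdot z;\alpha_\pm,\beta_\pm)$. Their coefficients are opposite by stationarity, and $\alpha_+\ne\alpha_-$ because $d\neq0$. We can therefore write, with $\nu>0$,
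$$f=c+\frac d{2\nu}\sum_\pm\pm\,G\big(u-u_0+(\kappa\pm\nu\lambda)\cdot z;\ \mu\pm\nu,\ \beta\pm\nu\gamma\big).\tag{11}$$
By (a), $\mu,\nu,\beta\to0$. At $(u_0,0)$ we have $\partial_u^3f=d\gamma$, $\nabla_zf=d\lambda$ and $\partial_u\nabla_zf=d(\kappa+\mu\lambda)$. Hence also $\gamma,\lambda,\kappa\to0$. Put
$$\tau=\nu^2,\quad e=4\beta-9\mu^2-3\tau,\quad \zeta=(c,u_0,d-1,\gamma,e,\lambda,\kappa),\quad\rho=(\mu^2+\tau)^{1/2}.$$
The sum in (11) is odd in $\nu$. So $f=F(\zeta,\mu,\tau)$ with $F$ analytic near 0. The parameters which correspond to finite weights form the open set
$$\tau>0,\qquad\beta\pm\nu\gamma<(\mu\pm\nu)^2.\tag{12}$$
At $\zeta=0$, (11) is a divided difference of (9) in $\alpha$, with $\beta=\frac34(3\mu^2+\tau)$. The divided differences of $\alpha^2,\dots,\alpha^5$ are $2\mu$, $3\mu^2+\tau$, $4\mu(\mu^2+\tau)$ and $5\mu^4+10\mu^2\tau+\tau^2$. We obtain
$$F=m+\Phi\zeta+A\frac{u^5}{5!}+B\frac{u^6}{6!}+O(|\zeta|^2+|\zeta|\rho+\rho^5),\tag{13}$$
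where
$$\Phi\zeta=c-u_0u+(d-1)\frac{u^2}2+\gamma\frac{u^3}{3!}+e\frac{u^4}{4!}+\lambda\cdot z+u\,\kappa\cdot z,$$
$$A=-\tfrac32\mu(7\mu^2+13\tau),\qquad B=-\tfrac98(59\mu^4-14\mu^2\tau+3\tau^2).$$
Since $14^2<4\cdot59\cdot3$, we have $-B\asymp\rho^4$. The remainder in (13) is thus $o(|\zeta|+|B|)$, and $T$ is contained in the asserted half-space.

Conversely, take a point of that half-space with $c_6<0$. Choose $\zeta=t\zeta_0$, $\tau=\tau_0\sqrt t$ and $\mu=\mu_0\sqrt t$ with $\tau_0>0$. Then $A/t\to-\frac{39}2\mu_0\tau_0$ and $B/t\to-\frac{27}8\tau_0^2$, so suitable constants make $(F-m)/t$ converge to this point. Condition (12) holds for small $t$, because $\beta\pm\nu\gamma\sim\frac34\tau$ and $(\mu\pm\nu)^2\sim\tau$. Since $T$ is closed, it equals the half-space.

The final assertion follows from Theorems 2 and 3. ■

**Proof of Theorem 5:** Let $u=x_1-1/4$ and $z=x_2$, and let $V_k$ be the span of $1,u,\dots,u^k,z,uz$. Define $\xi\in V_6$ by $\langle\xi,h\rangle=Z(h)$ for all $h\in V_6$. This is the limit for unconstrained linear regression. Its coefficients $\xi_1$ of $u^6$ and $\xi_2$ of $uz$ have the stated joint law. Indeed, $\|x_1x_2\|^2=1/9$, and the sixth Legendre polynomial has leading coefficient $231/16$ and squared norm $1/13$.

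By Theorems 2 and 4, $\Lambda(Z)=\xi$ if $\xi_1>0$. Otherwise $\Lambda(Z)$ is the projection of $\xi$ on $V_5$, which is independent of $\xi_1$. This proves (a).

For (b) and (c), we use an almost surely convergent representation. We fix a realization on which $Z_N\to Z$ and $P_N\to P$ in $W'$, and on which all minimizers eventually lie in $\mathcal A$. By (4), every sequence of minimizers satisfies $\hat h=\sqrt N(\hat f_N-m)\to\Lambda(Z)$. Write $\hat f_N=17/16-2F(\zeta,\mu,\tau)$. By (13),
$$|\zeta|+|A|=O(N^{-1/2}),\qquad-\sqrt NB/360\to\max(\xi_1,0),\qquad-2\sqrt N\kappa\to\xi_2.\tag{14}$$
In particular, $\hat w_{2j}/\hat w_{1j}=\kappa\pm\nu\lambda=(-\xi_2/2+o(1))/\sqrt N$.

(i) Let $\xi_1>0$. Then $\rho\asymp N^{-1/8}$. Since $|A|\asymp|\mu|\rho^2$, we have $\mu=o(\rho)$. By (8), both units satisfy $w^2\sim\frac32\tau$, $\psi(b)\to\mp1/\sqrt6$ and $\psi'(b)\to1/12$. Their output weights are $\mp d/(\nu w\psi'(b))\sim\mp6\sqrt6/w^2$. Moreover,
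$$-B/360\sim3\tau^2/320\sim w^4/240.$$
Change the signs of the unit with negative output weight, and note that $\psi^{-1}(1/\sqrt6)=\log(5+2\sqrt6)$. Moving the origin back to $x=0$ alters the biases by $o(1)$. This gives all limits in (c) for $\xi_1>0$.

These asymptotics hold for every choice of minimizers. So, for large $N$, all weight vectors within $N^{-2}$ of the infimum have norm at most $N$, and the infimum is attained.

(ii) Let $\xi_1<0$. Then $\rho=o(N^{-1/8})$ and $w^2=O(\rho^2+|\zeta|)$, which gives the first limit in (c). It remains to show that the infimum is not attained for large $N$.

Suppose that it is attained along a subsequence, and take $\hat f_N$ to be an exact minimizer. Let $\mathcal T_N$ be the span of the partial derivatives of $F$ at its parameters. As (12) is open, the normal equations give $Z_N(h)=\langle\hat h,h\rangle_N$ for $h\in\mathcal T_N$. Hence
$$Z(h)=\langle\Lambda(Z),h\rangle\quad\text{for all }h\in\mathcal T,\tag{15}$$
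where $\mathcal T$ is the linear space of limits in $W$ of sequences $h_N\in\mathcal T_N$. We show that $\mathcal T\supset V_6$ along a further subsequence.

The coefficient of $u^5$ in $\Lambda(Z)$ is almost surely nonzero. So $|A|\asymp N^{-1/2}$, and $|\zeta|=O(\rho^3)$ by (14). Now (12) implies $5\mu^2+8|\mu|\nu<\nu^2+O(\rho^3)$. Therefore $\mu^2\le\tau/49$ for large $N$.

We have $\partial_\zeta F\to\Phi$, so that $\mathcal T\supset V_4$. With subscripts for partial derivatives, the power series of $F$ gives
$$F_\mu=A_\mu\frac{u^5}{5!}+B_\mu\frac{u^6}{6!}+\Phi_1\zeta+O(\rho^4),\qquad F_\tau=A_\tau\frac{u^5}{5!}+B_\tau\frac{u^6}{6!}+O(\rho^3).$$
Here, by (9) and (11),
$$\Phi_1\zeta=\partial_\mu\partial_\zeta F(0)\,\zeta=\lambda uz+\gamma u^4/6+eu^5/80\in V_5.$$
Since $-A_\mu\asymp\rho^2$, we get $F_\mu/A_\mu\to u^5/5!$, and thus $\mathcal T\supset V_5$. Finally, $A_\tau=O(\rho)$ and
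$$\rho^{-4}(A_\mu F_\tau-A_\tau F_\mu)=\rho^{-4}(A_\mu B_\tau-A_\tau B_\mu)\frac{u^6}{6!}-\rho^{-4}A_\tau\Phi_1\zeta+O(\rho).$$
The middle term on the right is bounded in $V_5$. For $\mu^2\le\tau/49$,
$$A_\mu B_\tau-A_\tau B_\mu=\tfrac{27}8\big(39\tau^2+154\mu^2\tau-1681\mu^4\big)\asymp\rho^4.$$
Along a subsequence, therefore, $\mathcal T\supset V_6$. By (15), $\Lambda(Z)=\xi$, which is impossible for $\xi_1<0$.

Thus, up to a null set, the infimum is attained for all large $N$ if $\xi_1>0$ and for no large $N$ if $\xi_1<0$. This proves (b) and the conditional statements in (c). ■
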